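# The limits of local adaptivity for *k*NN estimation in functional partial linear modeling

Claude

*Autonomous unpublished manuscript*

**Abstract** Nearest-neighbour ($k$NN) smoothing is recommended in functional partial linear regression because its bandwidth adapts to heterogeneous curves. We determine how much this can gain over a constant bandwidth, in terms of worst-case polynomial rates under the best deterministic tuning. The setting has one scalar covariate, Gaussian errors, bounded Hölder operators of order at most one, and a kernel bounded away from zero on its support. The design is any law without distance ties on a separable semi-metric space. For the regression operator, $k$NN gains at most $3/2-\sqrt2\approx0.086$ in the exponent of the integrated squared error, and it can lose almost $1/2$. For the slope in a doubling space it never gains, and it loses strictly whenever its exponent lies in $(0,1/2)$. In general spaces it can double the slope exponent, but no more. Designs in Hilbert space show that these bounds are sharp.

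**Keywords** $k$NN estimate · Functional data analysis · Partial linear regression · Lower bounds · Small ball probabilities

## 1 Introduction

Consider the semi-functional partially linear regression model

$$Y=X\beta+m(\boldsymbol\zeta)+\varepsilon,\qquad X=g(\boldsymbol\zeta)+\eta, \tag{1.1}$$

where $X$ is real and $\boldsymbol\zeta$ takes values in a semi-metric space $(\mathcal F,d)$. The law $\mu$ of $\boldsymbol\zeta$ is called the design. Aneiros-Pérez and Vieu (2006) estimated $\beta$ and $m$ by kernel smoothing with a constant bandwidth. Ling et al. (2020), following Burba et al. (2009), replaced that bandwidth by the distance to the $k$th nearest curve.

The simulations of Ling et al. show large gains for $m$ on heterogeneous designs, and little difference for $\beta$. Their theory, however, assumes that all small ball probabilities follow one common function, and it gives the two methods the same rates. This leaves open how far the $k$NN rates extend to heterogeneous designs, and how large an advantage over the kernel method any such extension could establish.

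Several related questions have been studied. For smooth positive densities, the two bandwidths differ through constants (Mack 1981; Jennen-Steinmetz and Gasser 1988). In metric spaces there are upper bounds for $k$NN regression under covering, doubling or distributional conditions (Kulkarni and Posner 1995; Biau et al. 2010; Kpotufe 2011; Györfi et al. 2026). Low-density regions are known to slow $k$NN down (Kohler et al. 2006; Gadat et al. 2016). Closest to our work, Zhao and Lai (2021) showed on Euclidean classes with heavy tails that a global $k$ can have exponent $a/(1+a)$ where the minimax exponent is $a$. For the slope, the choice $k=2$ is related to differencing (Yatchew 1997). The benefit of using only very close pairs is known from variance estimation (Robins et al. 2008; Shen et al. 2020).

These are sufficient conditions, or worst cases over prescribed classes of designs. Here we compute the $k$NN exponent for $m$ at each individual design, and we find sharp inequalities between the two methods for both $m$ and $\beta$. In particular, the loss found by Zhao and Lai is the largest possible in any space. We know of no earlier result of this kind.

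The main difficulty is the lower bound. In infinite dimension, Lipschitz operators can be estimated more accurately than nearest-neighbour distances suggest (Liu 2026). We show that this never changes the $k$NN exponent. The proof uses a multiscale version of the region-growing method from graph partitioning (Awerbuch 1985; Leighton and Rao 1999).

Section 2 defines the estimators and Sect. 3 states the results. Section 4 describes the extremal designs, and Sect. 5 comments on scope. All proofs are in Sect. 6.

## 2 Model and estimators

Let $(Y_i,X_i,\boldsymbol\zeta_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1), and let $B(x,r)$ denote a closed ball. Both methods use the weights

$$\omega_j(x)=\frac{K(d(x,\boldsymbol\zeta_j)/H(x))}{\sum_{l=1}^nK(d(x,\boldsymbol\zeta_l)/H(x))},\qquad 0/0=0.$$

For the kernel method, $H(x)=h>0$. For the $k$NN method, $H(x)$ is the smallest radius for which $B(x,H(x))$ contains $k$ sample curves, where $2\le k\le n$.

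Put $W=(\omega_j(\boldsymbol\zeta_i))_{i,j}$ and $L=I-W$. The estimators of the two papers cited above are

$$\widehat\beta=\frac{(L\mathbf X)^TL\mathbf Y}{\|L\mathbf X\|^2},\qquad \widehat m(x)=\sum_{j=1}^n\omega_j(x)(Y_j-X_j\widehat\beta).$$

Fix $0<\alpha\le1$. Let $\mathcal H$ be the class of operators with $|f|\le1$ and $|f(x)-f(y)|\le d(x,y)^\alpha$. Define

$$R_n=\sup_{\beta\in\mathbb R,\ m,g\in\mathcal H}E\int\min\{1,(\widehat m-m)^2\}\,d\mu .$$

The *operator exponent* and the *slope exponent* of a method at the design $\mu$ are

$$a=\sup\{t\ge0:\ \inf R_n=O(n^{-t})\},$$

$$b=\sup\Big\{t>0:\ \inf\sup_{\beta,m,g}P(|\widehat\beta-\beta|>n^{-t})\to0\Big\},$$

with $\sup\emptyset=0$. For each $n$, the infima are over $k$ or over $h$. We write $a_{\rm nn},b_{\rm nn}$ for $k$NN and $a_{\rm ker},b_{\rm ker}$ for the kernel method.

*Remark 1* Each method receives its best deterministic tuning for the given design and target. The parametric rate corresponds to $a=1$ and $b=1/2$. The loss is truncated because $\widehat\beta$ need not have moments when $h$ is very small.

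## 3 Asymptotic properties

Put $\varphi_x(r)=\mu(B(x,r))$ and $F(r,v)=\mu\{x:\varphi_x(r)\le v\}$. The *index* of the design is

$$\theta=\sup\Big\{t\ge0:\ \sup_{0<r,v\le1}\frac{r^{2\alpha}F(r,v)}{v^t}<\infty\Big\}\in[0,\infty]. \tag{3.1}$$

We read $\theta/(1+\theta)$ as $1$ when $\theta=\infty$.

### 3.1 Technical assumptions

(A1) The space $(\mathcal F,d)$ is separable, $d$ satisfies the triangle inequality, and $d(x,\boldsymbol\zeta)$ has no atom for any $x\in\mathcal F$.

(A2) The kernel $K$ is nonincreasing on $[0,1]$, vanishes elsewhere, and has $K(1)>0$. We put $\kappa=K(0)/K(1)$.

(A3) The variables $\eta$, $\varepsilon$ and $\boldsymbol\zeta$ are independent, and $\eta,\varepsilon$ are standard normal.

These three assumptions are in force throughout. The following doubling condition is used only where stated. It restricts the space and places no condition on $\mu$.

(A4) For some $D_0$, every ball of radius $r\le1$ is covered by $D_0$ balls of radius $r/2$.

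### 3.2 Main results

**Theorem 1** *Under (A1)–(A3), the following hold for every design.*

(i) $a_{\rm nn}=\theta/(1+\theta)$.

(ii) *No sequence of estimators of $m$, even one that knows $\mu$, has operator exponent larger than $\min\{1,\theta\}$.*

(iii) *The kernel exponent satisfies*

$$\min\Big\{\frac\theta2,\frac\theta{1+\theta}\Big\}\le a_{\rm ker}\le\min\{1,\theta\}. \tag{3.2}$$

*Consequently,*

$$-\tfrac12\le a_{\rm nn}-a_{\rm ker}\le\tfrac32-\sqrt2. \tag{3.3}$$

**Theorem 2** *Assume (A1)–(A3).*

(i) *For every design,*

$$\min\Big\{\frac\theta{1+\theta},\frac12\Big\}\le b_{\rm nn}\le\min\Big\{\theta,\frac12\Big\},\qquad \min\Big\{\frac\theta2,\frac12\Big\}\le b_{\rm ker}\le\frac12 .$$

*In particular $b_{\rm nn}\le2b_{\rm ker}$. If $\theta>1$, $m,g\in\mathcal H$ and $k=\lceil\sqrt n\log n\rceil$, then $\sqrt n(\widehat\beta-\beta)\to N(0,1)$ in law.*

(ii) *Under (A4), with $\bar a=\max\{\theta/(1+\theta),a_{\rm ker}\}$,*

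$$\min\Big\{\frac{2\bar a}{1+\bar a},\frac12\Big\}\le b_{\rm ker}\le\frac12 . \tag{3.4}$$

*In particular $b_{\rm ker}\ge2b_{\rm nn}/(1+2b_{\rm nn})\ge b_{\rm nn}$.*

(iii) *If $\mathcal F=\mathbb R^D$ and $d(x,y)=|x-y|^\tau$ with $0<\tau\le1$, then $b_{\rm nn}=\min\{\theta,1/2\}$.*

The next two theorems show that these inequalities are sharp. Their designs satisfy (A1) and embed isometrically in a Hilbert space.

**Theorem 3** *Let $0<\theta<\infty$, $a_{\rm ker}<1$ and $b_{\rm ker}$ be any numbers satisfying (3.2) and (3.4). For some $\tau\in(0,1)$, there is a design on $(\mathbb R,|x-y|^\tau)$ with this index and these kernel exponents.*

**Theorem 4** *Let $0<\theta<1$.*

(i) *There is a design of index $\theta$ with $b_{\rm nn}=\min\{\theta,1/2\}$ and $b_{\rm ker}=\theta/2$.*

(ii) *There is a design of index $\theta$ with $b_{\rm nn}=\theta/(1+\theta)$.*

*Remark 2* Apart from the endpoints excluded in Theorem 3, Theorems 1–3 list all possible quadruples $(a_{\rm nn},a_{\rm ker},b_{\rm nn},b_{\rm ker})$ for powers of Euclidean distances. The upper bound in (3.3) is attained at $\theta=\sqrt2-1$, $a_{\rm ker}=\theta/2$. The lower bound is approached at $\theta=1$ as $a_{\rm ker}\uparrow1$. One can have $b_{\rm ker}=1/2$ with $b_{\rm nn}$ arbitrarily small. Conversely, Theorem 4(i) gives $b_{\rm nn}=1/2$ with $b_{\rm ker}=1/4$, which is impossible under (A4).

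*Remark 3* Suppose that $\varphi_x(r)\asymp\phi(r)$ uniformly on the support, with $\phi$ regularly varying of index $D>0$. Then $\theta=2\alpha/D$. Theorem 1 of Ling et al. (2020) requires $k\gg\sqrt n$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$, which forces $\theta\ge2$. Under (A1)–(A3), their normal limit extends to every design with $\theta>1$. It fails for some design at each $\theta\in(0,1)$ if uniformity over $\mathcal H$ is required. When $\theta<1/2$, uniform root-$n$ consistency fails for every design and every sequence $k$.

## 4 Extremal designs

Fix $0<\gamma<\min\{\alpha,\theta\}$ and put $\tau=\gamma/(2\alpha)$. Give the line the metric $d_0(x,y)=|x-y|^\tau$, so that $d_0^{2\alpha}=|x-y|^\gamma$. Up to a constant factor, $d_0$ is the $L^2(\mathbb R)$ distance between the curves $t\mapsto|t-x|^{\tau-1/2}-|t|^{\tau-1/2}$. A design on this line is therefore a curve with a peak at a random location.

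For a radius $h$ we write $\varrho=\min\{1,h\}^{2\alpha}$. For $s>\gamma$, let $\pi_s$ be the natural probability measure on the two-branch Cantor set in $[0,1]$ with contraction ratio $2^{-s/\gamma}$. Its $2^j$ intervals of level $j$ have mass $2^{-j}$ and are separated by gaps of length at least $c2^{-js/\gamma}$. On its support,

$$\pi_s(B(x,h))\asymp\varrho^{1/s}.$$

A design has an *$s$-block* if it puts mass at least $1/2$ on a translate of $\pi_s$ lying at distance more than $1$ from the rest of the design.

### 4.1 Designs on the line

Given the numbers in Theorem 3, put $s=\bar a/(1-\bar a)\ge\theta$. By (3.4) we can choose $s'\ge s$ with

$$\min\{2s'/(1+2s'),1/2\}=b_{\rm ker}.$$

Put mass $1/2$ on a translate of $\pi_{s'}$ in $[-3,-2]$. Starting at $0$, lay out copies of $\pi_s$ from left to right, with masses $q_l/2$, where $\sum_{l\ge1}q_l=1$.

*Case I: $a_{\rm ker}<\theta/(1+\theta)$.* Here $s=\theta<1$. Define $\lambda\in[\theta,1)$ by $1/\lambda=1/a_{\rm ker}-1/\theta$. Take $q_l\propto l^{-1/(1-\lambda)}$, copies of length $1$, and gaps of length $2$.

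*Case II: $a_{\rm ker}\ge\theta/(1+\theta)$.* Here $a_{\rm ker}=s/(1+s)$. Take $q_l\propto l^{-1/(1-\theta)}$ if $\theta<1$, and $q_l=2^{-l}$ otherwise. Shrink the $l$th copy to length $q_l^{s/\gamma}$, and follow it by a gap of length $2q_l^{(\theta-1)_+/\gamma}$.

### 4.2 Designs with hubs

These designs contain curves that are neighbours of very many others, a phenomenon studied by Radovanović et al. (2010). We work in $\mathbb R\times\ell^2$ with

$$d^2((x,y),(x',y'))=d_0(x,x')^2+\|y-y'\|^2,$$

and $(e_l)$ is the standard basis of $\ell^2$. Take a rapidly increasing sequence $n_i$ with $\log n_i\ge2^i$. The *stars* below are placed at the first coordinates $3,6,9,\dots$. The remaining mass forms a $\theta$-block in $[0,1]\times\{0\}$.

*Design for Theorem 4(i).* Put $b=\theta/2$ and $\nu_n(\varrho)=n\min\{1,n\varrho^{1/\theta}\}$. For $n=n_i$, generation $i$ has one star for each radius $r=0.8^j$ such that

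$$r^{2\alpha}\le n^{-b}\quad\text{and}\quad\nu_n(r^{2\alpha})\ge n^{2b}.$$

Let $\Gamma$ be a copy of $\pi_\theta$ shrunk to $d_0$-diameter $r/4$. The star has a hub $\Gamma\times\{0\}$ of mass $1/n$. It also has $\lceil n^{-b}\nu_n(r^{2\alpha})\rceil$ leaves $\Gamma\times\{re_l\}$, each of mass $(\log n)^4/n$. Thus generation $i$ has $O(\log n)$ stars, each of mass at most $3n^{-b}(\log n)^4$.

*Design for Theorem 4(ii).* For $n=n_i$, generation $i$ is a single star of mass $2^{-i-1}$. Put $r=e^{-n}$, and let $\Gamma$ be a copy of $\pi_\theta$ of $d_0$-diameter $r/n^2$. The star consists of $n^3$ equally weighted leaves $\Gamma\times\{r(1+l/n^3)e_l\}$, $1\le l\le n^3$.

## 5 Concluding remarks

The local bandwidth of $k$NN can improve the rate for the operator, but only by a small exponent. For the slope it forces every curve to be compared with others, however distant they are. A constant bandwidth discards isolated curves automatically, and in doubling spaces this makes its exponent at least as large.

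The results concern worst-case polynomial exponents. They say nothing about constants or logarithmic rates, so they do not conflict with the finite-sample gains reported by Ling et al. (2020). The lower bounds for the two methods concern deterministic tuning, whereas Theorem 1(ii) covers all estimators. Kernels with $K(1)=0$ and non-Gaussian errors are not treated.

## 6 Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$, $k$, $h$, $m$, $g$ or $\beta$. All $O_P$ bounds are uniform in $(\beta,m,g)$, and $n$ is taken large where necessary.

We identify an operator with its vector of sample values, and write $\Delta=\widehat\beta-\beta$ and $A=L^TL$. If a ball contains $M\ge1$ sample curves, each receives a weight between $1/(\kappa M)$ and $\kappa/M$.

Call a row of $L$ *active* if it is nonzero, and let $N$ be the number of active rows. For $k$NN, $N=n$ almost surely. For every $f\in\mathcal H$,

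$$\|Lf\|^2\le B_n:=4\sum_{i\text{ active}}\min\{1,H(\boldsymbol\zeta_i)\}^{2\alpha}.$$

Finally, put

$$V_n(h)=E\min\Big\{1,\frac1{n\varphi_{\boldsymbol\zeta}(h)}\Big\}=\int_{1/n}^\infty F(h,v)\,\frac{dv}{nv^2}. \tag{6.1}$$

### 6.1 Some technical lemmas

A *$(z,u,p)$-system* is a finite family of functions $\psi_l:\mathcal F\to[0,z]$ with three properties:

- The sets $U_l=\{\psi_l>0\}$ are disjoint, and $\mu(U_l)\le u$.
- There are *cores* $C_l\subset\{\psi_l=z\}$ of total mass $p$.
- Every signed sum $f_\sigma=\sum_l\sigma_l\psi_l$, with $\sigma_l=\pm1$, belongs to $\mathcal H$.

Sets $C_l$ at mutual distance at least $w\le1$ generate such a family through

$$\psi_l=\tfrac12\big(w/2-d(\cdot,C_l)\big)_+^\alpha. \tag{6.2}$$

Indeed, each $\psi_l$ has Hölder constant $1/2$, and at most two of them are nonzero on any pair of points. In particular, level $j$ of an $s$-block gives a system with

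$$u=2^{-j},\qquad z^2\asymp u^s,\qquad p\ge1/2. \tag{6.3}$$

**Lemma 1** *For each $t>0$ there is $c_t>0$ with the following property. Whenever $0<r,v\le1$ and $F(r,v)>0$, there is a system with $z\le r^\alpha$, $u\le6v$ and*

$$\frac{z^2p}{u^t}\ge c_t\,\frac{r^{2\alpha}F(r,v)}{v^t}.$$

*Hence, if $t>\theta$, there are systems with arbitrarily small $u$ and $z^2p\ge u^t$.*

*Proof* Let $\mathcal E=\{x:\varphi_x(r)\le v\}$. For $i\ge0$ put

$$v_i=2^{-i}v,\qquad r_i=\frac r2\Big(1+\frac1{i+1}\Big),\qquad J_i=(i+1)(i+2).$$

Then $r_i-r_{i+1}=r/(2J_i)$ and $\sum_i1/J_i=1$.

We grow a set $\mathcal Z$, initially empty, so that at the start of stage $i$

$$\mu(B(x,r_i)\setminus\mathcal Z)\le v_i\quad\text{for all }x\in\mathcal E. \tag{6.4}$$

This holds for $i=0$. During stage $i$, as long as some $x\in\mathcal E$ has $\mu(B(x,r_{i+1})\setminus\mathcal Z)>v_{i+1}$, record $B(x,r_{i+1})\setminus\mathcal Z$ as a core and then add $B(x,r_i)$ to $\mathcal Z$. Each step adds mass in $(v_{i+1},v_i]$. The stage therefore ends after a finite number $M_i$ of steps, and then (6.4) holds for $i+1$.

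Let $\mathcal Z_\infty$ be the union over all stages. By (6.4), $B(x,r/2)\setminus\mathcal Z_\infty$ is null for every $x\in\mathcal E$. Countably many of these balls cover $\mathcal E$, so

$$F(r,v)\le\mu(\mathcal Z_\infty)\le\sum_iM_iv_i .$$

Some $i$ therefore satisfies $M_iv_i\ge\mu(\mathcal Z_\infty)/J_i$. Fix this $i$.

The cores of stage $i$ are at mutual distance at least $w=r/(2J_i)$, because each avoids the larger balls added before it. Apply (6.2). The sets $U_l$ are disjoint subsets of $\mathcal Z_\infty$, so at least half of them have mass at most

$$2\mu(\mathcal Z_\infty)/M_i\le u:=2J_iv_i\le6v.$$

Keep only these. Then $p\ge M_iv_i/4\ge F(r,v)/(4J_i)$ and $z=\frac12(r/(4J_i))^\alpha$. Thus

$$\frac{z^2p}{u^t}\ge\frac{2^{it}}{256J_i^3(2J_i)^t}\cdot\frac{r^{2\alpha}F(r,v)}{v^t}.$$

The first factor has a positive infimum over $i$. If $t>\theta$, the second factor is unbounded, and it can be large only when $v$ is small. □

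**Lemma 2** *Condition on the curves and suppose that $N\ge1$. For both methods:*

(a) *$\|A\|_F\ge c\sqrt N$ and $P(\|L\mathbf X\|^2<cN)\le e^{-cN}$.*

(b) *$E\min\{1,\Delta^2\}\le C(B_n+\|A\|_F)^2/N^2$.*

(c) *For a system, possibly empty, put $S=\sum_l\|L\psi_l\|^2$. If $m=g=f_\sigma$ with independent uniform signs, then*

$$P\big(|\Delta|\ge c(S+\|A\|_F)/N\big)\ge c.$$

*Proof* Put $c_0=1/(2\kappa)$. We have $\operatorname{rank}L\le N$, $\|L\|_F^2\le2N$ and $\operatorname{tr}L\ge c_0N$. The singular values of $L$ sum to at least $\operatorname{tr}L$. By Cauchy–Schwarz, the number $M$ of them that are at least $c_0/2$ satisfies $M\ge c_0^2N/8$. This bounds $\|A\|_F$ from below. Moreover, $\|L\mathbf X\|^2$ stochastically dominates $(c_0^2/4)\chi^2_M$, and $P(\chi_M^2\le M/16)\le e^{-M/2}$. This proves (a).

Write $\Delta=T/\|L\mathbf X\|^2$, where $T=(g+\eta)^TA(m+\varepsilon)$. Then

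$$ET^2=(g^TAm)^2+\|Am\|^2+\|Ag\|^2+\|A\|_F^2. \tag{6.5}$$

Since $\|Af\|^2\le\|A\|_F\|Lf\|^2$, this is at most $(B_n+\|A\|_F)^2$. Part (b) follows from (a), because $e^{-cN}\le C\|A\|_F^2/N^2$.

In (c), averaging (6.5) over the signs gives $ET^2\ge S^2+\|A\|_F^2$. The variable $T$ is a polynomial of degree two in independent signs and normal variables, so $ET^4\le81(ET^2)^2$ by hypercontractivity (O'Donnell 2014, Chaps. 9 and 11). The Paley–Zygmund inequality gives $P(T^2\ge ET^2/4)\ge1/144$. Finally $E\|L\mathbf X\|^2\le6N$, so Markov's inequality bounds the denominator by $CN$ outside an event of probability $1/288$. □

In lower bounds for the slope we take $\beta=1$, so that $|\Delta|=1$ when $N=0$. A lower bound on a probability averaged over the signs holds for at least one fixed choice of signs.

**Lemma 3** *For $k$NN, fix $0<t<\theta$ and put $\rho_n=(k/n)^t+1/k$. Then $EB_n\le Cn(k/n)^t$. For the kernel method put $\rho_n=\varrho+V_n(h)$. In both cases,*

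$$R_n\le C\rho_n\quad\text{and}\quad\Delta=O_P(\rho_n+n^{-1/2}).$$

*Proof* Let $x$ be either an independent curve or $\boldsymbol\zeta_1$.

For $k$NN, (A1) shows that $V=\varphi_x(H(x))$ is a uniform order statistic, independent of $x$. It is the $k$th of $n$, or the $(k-1)$th of $n-1$. For $t<t'<\theta$ and $r\le1$,

$$P(H(x)>r)\le EF(r,V)\le Cr^{-2\alpha}EV^{t'}\le Cr^{-2\alpha}(k/n)^{t'}.$$

Integration gives $E\min\{1,H(x)\}^{2\alpha}\le C(k/n)^{t'}\log(en/k)\le C(k/n)^t$. Also $\|\omega(x)\|^2\le\kappa/k$.

For the kernel method, the inequality $E(1+\mathrm{Bin}(n-1,q))^{-1}\le1/(nq)$ bounds both $E\|\omega(x)\|^2$ and the probability of an empty ball by $CV_n(h)$.

In both cases, then, $E(B_n+\|W\|_F^2)\le Cn\rho_n$. Since $\|A\|_F\le3\sqrt n+\|W\|_F^2$, Lemma 2(b) gives

$$E(\min\{1,\Delta^2\}\mid\text{curves})\le C\Big(n^{-1/2}+\frac{B_n+\|W\|_F^2}n\Big)^2$$

when $N\ge n/2$. When $N<n/2$ the same bound is trivial, because $\|W\|_F^2\ge n/2$. This proves the claim on $\Delta$. As $B_n+\|W\|_F^2\le5n$ and $\rho_n\ge1/n$, it also gives $E\min\{1,\Delta^2\}\le C\rho_n$.

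Finally, with $\omega=\omega(x)$,

$$\min\{1,|\widehat m(x)-m(x)|\}\le|\omega^Tm-m(x)|+|\omega^T\varepsilon|+|\omega^T\eta|+\min\{1,|\Delta|\}.$$

Each term has second moment at most $C\rho_n$. □

**Lemma 4** *For the kernel method, $EN\asymp nE\min\{1,n\varphi_{\boldsymbol\zeta}(h)\}$. Under (A4) and for $h\le1$, we have $\operatorname{Var}N\le C\,EN$. If moreover $EN\to\infty$, then*

$$\Delta=O_P\big(\varrho+(EN)^{-1/2}\big).$$

*Proof* The first claim follows from $EN=nE\{1-(1-\varphi_{\boldsymbol\zeta}(h))^{n-1}\}$.

Cover $B(\boldsymbol\zeta_j,h)$ by $D_0$ sets of diameter at most $h$. Deleting $\boldsymbol\zeta_j$ deactivates at most one other curve in each set. It therefore changes $N$ by at most $D_0+1$, and by nothing if row $j$ is inactive. The Efron–Stein inequality gives the variance bound.

If one of these sets contains $M$ sample curves, each gives $\boldsymbol\zeta_j$ a weight of at most $\kappa/M$. So the column sums of $W$ are at most $\kappa D_0$. The row sums are one, whence $\|W\|_{\rm op}^2\le\kappa D_0$ and $\|A\|_F\le\|L\|_{\rm op}\|L\|_F\le C\sqrt N$. Since $B_n=4N\varrho$, Lemma 2(b) and Chebyshev's inequality finish the proof. □

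**Lemma 5** *For $f\in\mathcal H$ put $\delta_f(x)=\omega(x)^Tf-f(x)$. For both methods,*

$$R_n\ge cE\int(\delta_f^2+\|\omega\|^2)\,d\mu.$$

*In particular, $R_n\ge c/k$ for $k$NN and $R_n\ge cV_n(h)$ for the kernel method.*

*Proof* Take $m=f$ and $g=0$. Fix $x$ and curves with $N\ge n/2$, and put $\xi=A\eta/\|L\eta\|^2$. On the event $\|L\eta\|^2\ge cN$ we have $\|\xi\|\le C_1$ and $|\xi^Tf|\le C_1$. By Lemma 2(a), this event and $|\omega^T\eta|\le\|\omega\|/(2C_1)$ occur together with probability at least $c$.

Given such an $\eta$, the error $\widehat m(x)-m(x)$ is normal. Its mean $\delta_f-(\omega^T\eta)\xi^Tf$ is within $\|\omega\|/2$ of $\delta_f$. Its standard deviation $\|\omega-(\omega^T\eta)\xi\|$ is at least $\|\omega\|/2$. Every normal variable $Z$ satisfies $E\min\{1,Z^2\}\ge c\min\{1,EZ^2\}$, and $\delta_f^2+\|\omega\|^2\le5$. Therefore

$$E\int(\delta_f^2+\|\omega\|^2)\,d\mu\le CR_n+5P(N<n/2).$$

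The last probability vanishes for $k$NN. For the kernel method, taking $m\equiv1$ shows that $R_n\ge E(1-\varphi_{\boldsymbol\zeta}(h))^n$. Hence

$$P(N<n/2)\le2E(1-\varphi_{\boldsymbol\zeta}(h))^{n-1}\le4R_n+2^{2-n}.$$

For $f\equiv1$ the integrand is at least $1/(1+M)$, where $M$ counts the sample curves in the ball. This first gives $R_n\ge c/n$, which absorbs the exponential term. Jensen's inequality then gives the two particular bounds. □

**Lemma 6** (a) *For $k$NN and a system with $nu\le k/(4\kappa)$, we have $R_n\ge cz^2p$. If also $np\ge1$, then $P(S\ge cz^2np)\ge c$.*

(b) *For the kernel method on a design with an $s$-block, $R_n\ge c\varrho$. If $\nu:=n\min\{1,n\varrho^{1/s}\}\ge1$, some system satisfies $P(S\ge c\varrho\nu)\ge c$.*

*Proof* In case (b), use (6.3) with $u\asymp\varrho^{1/s}$ small enough that $u\le\varphi_x(h)/(2\kappa)$ on the block. Then $z^2\asymp\varrho$.

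Fix $x\in C_l$. The expected total weight that $x$ puts on $U_l$ is at most $\kappa nu/k$ in case (a), and at most $\kappa u/\varphi_x(h)$ in case (b). Both are at most $1/2$. Averaging over the signs and applying Jensen's inequality gives

$$E\delta_{f_\sigma}(x)^2\ge E\delta_{\psi_l}(x)^2\ge z^2/4.$$

Lemma 5 now gives both bounds on $R_n$.

If $\boldsymbol\zeta_i\in C_l$, let $y_i$ be the weight that row $i$ of $W$ puts outside $U_l$. If $\boldsymbol\zeta_i$ lies in no core, put $y_i=0$. Then $S\ge z^2G$, where $G=\sum_iy_i^2$.

In case (a), on the cores,

$$E(y_i\mid\boldsymbol\zeta_i)\ge\frac{k-1-nu}{\kappa k}\ge\frac1{4\kappa}.$$

So $EG\ge cnp$, while $G$ is bounded by a $\mathrm{Bin}(n,p)$ variable.

In case (b), condition on there being $M\ge1$ other curves in the ball. The mean of $y_i$ is then at least $M/(2\kappa(M+1))\ge1/(4\kappa)$, so $EG\ge c\nu$. For $h\le1$, the variable $G$ is at most the number of active curves in the block. The variance argument of Lemma 4, applied within the block, gives $EG^2\le C\nu^2$. For $h>1$ we simply have $G\le n=\nu$.

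The Paley–Zygmund inequality completes both cases. □

**Lemma 7** *Suppose that some sequence of estimators of $m$ has $R_n=O(n^{-t})$, with $t>0$. Then*

$$r^{2\alpha}F(r,v)\le C(r^{2\alpha}v)^t\qquad(0<r,v\le1). \tag{6.6}$$

*Proof* We use Assouad's argument (Tsybakov 2009, Chap. 2). Take the system of Lemma 1, with $\beta=0$, $g=0$, $m=f_\sigma$ and $n=\lceil1/(z^2u)\rceil$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $2nz^2u\le14$. By the Bretagnolle–Huber inequality, the minimum of the two densities has integral at least $e^{-14}/2$. At each point of the corresponding core, the two losses sum to at least $z^2$. Summing over the cores gives $R_n\ge cz^2p$.

Since $R_n\le Cn^{-t}$ for all $n\ge1$, we obtain $z^2p\le C(z^2u)^t\le C(r^{2\alpha}u)^t$. Lemma 1 now yields (6.6). □

### 6.2 Proof of Theorem 1

*Proof of (i)* Lemma 3 with $k\asymp n^{t/(1+t)}$ gives $a_{\rm nn}\ge t/(1+t)$ for every $0<t<\theta$. Lemma 5 gives $a_{\rm nn}\le1$.

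Now let $t>\theta$. Take a system with small $u$ and $z^2p\ge u^t$, and put $n=\lceil u^{-1-t}\rceil$. If $k\ge4\kappa nu$, Lemma 6(a) gives $R_n\ge cu^t$. Otherwise Lemma 5 gives $R_n\ge c/(nu)\ge cu^t$. Thus $\inf_kR_n\ge cn^{-t/(1+t)}$ for infinitely many $n$. □

*Proof of (ii)* Inequality (6.6) implies $t\le\theta$. Taking $v=1$ and letting $r\to0$ shows that $t\le1$. □

*Proof of (iii)* The upper bound follows from (ii). For $0<t<\theta$ and $h\le1$, insert $F(h,v)\le\min\{1,Cv^t/\varrho\}$ into (6.1). This gives

$$V_n(h)\le\begin{cases}Cn^{-t}/\varrho,&t<1,\\ C/(n\varrho^{1/t}),&t>1.\end{cases}$$

Apply Lemma 3 with $\varrho=n^{-t/2}$ in the first case and $\varrho=n^{-t/(1+t)}$ in the second. This proves (3.2).

The maximum of $\theta/(1+\theta)-\theta/2$ is $3/2-\sqrt2$, attained at $\theta=\sqrt2-1$. The maximum of $\min\{1,\theta\}-\theta/(1+\theta)$ is $1/2$. This proves (3.3). □

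### 6.3 Proof of Theorem 2

*Proof of (i)* The lower bounds on the exponents follow from Lemma 3 with the tunings just used. Lemma 2(a, c) shows that neither exponent exceeds $1/2$.

Let $\theta<t<1/2$. Take a system with small $u$ and $z^2p\ge u^t$, and put $n=\lfloor1/(2\kappa u)\rfloor$. Then $np\ge1$, and Lemma 6(a) applies to every $k\ge2$. Lemma 2(c) gives $|\Delta|\ge cn^{-t}$ with probability at least $c$. Hence $b_{\rm nn}\le\theta$.

Finally let $\theta>1$ and $k=\lceil\sqrt n\log n\rceil$. Then $B_n=o_P(\sqrt n)$ and $\|W\|_F^2\le\kappa n/k=o(\sqrt n)$, so $\|A-I\|_F=o(\sqrt n)$. As in (6.5), the conditional second moment of $T-\eta^T\varepsilon$ is at most

$$B_n^2+2\|A\|_{\rm op}B_n+\|A-I\|_F^2=o_P(n).$$

Also $\|L\mathbf X-\eta\|^2=o_P(n)$. Therefore $\sqrt n\,\Delta=n^{-1/2}\eta^T\varepsilon+o_P(1)$, which gives the normal limit. □

*Proof of (ii)* We may assume $\bar a>0$. Take $0<s\le1/2$ with $s/(1+s)<\bar a$. For a large constant $C$ and all small $v$,

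$$F(h,v)\le1/2\quad\text{when}\quad h^{2\alpha}=Cv^s.$$

If $s<\theta$, this follows from (3.1). Otherwise $s/(1+s)<a_{\rm ker}$, and it follows from (6.6) with $t=s/(1+s)$.

Choose $v=n^{-2/(1+2s)}\le1/n$. Then $EN\ge cn^2v$, and Lemma 4 gives $\Delta=O_P(n^{-2s/(1+2s)})$. This proves (3.4). The last assertion follows from $b_{\rm nn}\le\min\{\theta,1/2\}$. □

*Proof of (iii)* Take $k=2$. In $\mathbb R^D$ without ties, a point is the nearest neighbour of a number of other points that is bounded in terms of $D$ (Györfi et al. 2002, Chap. 6). So $W$ has bounded column sums and $\|A\|_F\le C\sqrt n$. Lemmas 2(b) and 3 give $\Delta=O_P(n^{-t}+n^{-1/2})$ for every $0<t<\theta$. □

### 6.4 Proof of Theorem 3

Use the designs of Sect. 4.1. Lemmas 3, 5 and 6(b) give

$$R_n\asymp\varrho+V_n(h)$$

for the kernel method, uniformly in $h$. To find the index and the operator exponent it is enough to consider $h\le1$.

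*Case I.* On the $l$th copy, $\varphi_x(h)\asymp q_l\varrho^{1/\theta}$. Moreover $\sum_{q_l\le y}q_l\asymp y^\lambda$ for $y\le1$. The block contributes to $F(h,v)$ only if $\varrho\le Cv^{s'}$. Hence

$$F(h,v)\asymp\min\{1,v\varrho^{-1/\theta}\}^\lambda.$$

Since $\lambda\ge\theta$, we have $\varrho F(h,v)\le Cv^\theta$, with equality of order at $\varrho=v^\theta$. So the index is $\theta$.

By (6.1), $V_n(h)\asymp\min\{1,(n\varrho^{1/\theta})^{-\lambda}\}$. The kernel exponent is therefore $\lambda\theta/(\lambda+\theta)$, as prescribed.

*Case II.* On the $l$th copy,

$$c\min\{q_l,\varrho^{1/s}\}\le\varphi_x(h)\le C\varrho^{1/s}. \tag{6.7}$$

This is clear when the ball meets only one copy. If it meets several, then $\theta>1$. The ball contains the gap after the first copy $l'$ that it meets, so $\varrho\ge q_{l'}^{\theta-1}\ge q_{l'}^s$, while its mass is at most $q_{l'}$. So (6.7) holds in this case too.

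We next check that $\varrho F(h,v)\le Cv^\theta$. This is clear if $\varrho\le Cv^s$. Otherwise, only copies with $q_l\le Cv$ contribute, and their total mass is of order $v^{\min\{1,\theta\}}$. This settles $\theta\le1$. For $\theta>1$, enlarge $C$ so that this total mass exceeds $v$ for small $v$. These copies lie in an interval of length $O(v^{(\theta-1)/\gamma})$. They therefore contribute only if $\varrho=O(v^{\theta-1})$, which gives the bound.

Equality of order holds at $\varrho=1$ if $\theta<1$, and at $v=q_l$, $\varrho=q_l^{\theta-1}$ if $\theta\ge1$. So the index is $\theta$.

By (6.7),

$$c\min\Big\{1,\frac1{n\varrho^{1/s}}\Big\}\le V_n(h)\le\frac C{n\varrho^{1/s}}+C\sum_l\min\{q_l,1/n\}.$$

The sum is $O(n^{-\min\{1,\theta\}}\log n)$. Since $s/(1+s)\le\min\{1,\theta\}$ by (3.2), the kernel exponent is $s/(1+s)$, as prescribed.

*The slope.* In both cases $\varphi_x(h)\le C\varrho^{1/s'}$ for almost every $x$, with equality of order on the block. Thus $EN\asymp\nu:=n\min\{1,n\varrho^{1/s'}\}$ for all $h$. Lemmas 2 and 6(b), together with Markov's inequality for $N$, give

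$$|\Delta|\ge c\min\{1,\varrho+\nu^{-1/2}\}$$

with probability at least $c$ in some model. Lemma 4 gives the matching upper bound. Minimizing over $\varrho$ yields the exponent $\min\{2s'/(1+2s'),1/2\}$. □

### 6.5 Proof of Theorem 4

In both designs, the block shows that the index is at most $\theta$.

*Proof of (i)* Write $\Lambda_i=\log n_i$.

*Step 1: the index.* Fix $0<t<\theta$ and $h\le1$. Consider a star of generation $i$, with radius $r$ and mass $Q$.

If $h\ge1.5r$, then $\varphi_x(h)=Q$ on the star. Its contribution to $\varrho F(h,v)$ is at most $v^\theta Q^{1-\theta}$.

If $h<1.5r$, then $\varphi_x(h)\ge cn_i^{-1}(\varrho/r^{2\alpha})^{1/\theta}$. Its contribution is then at most

$$CQr^{2\alpha}\min\{1,n_iv\}^\theta\le C\Lambda_i^4n_i^{t-\theta}v^t.$$

The coefficients in both bounds are summable over all stars. So the index is $\theta$.

*Step 2: the $k$NN slope.* Take $k=2$ and any sample size $n$. Call a star *bad* if its hub is occupied and one of its leaves contains exactly one curve.

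If $n\le n_i/\Lambda_i^2$, some hub of generation $i$ is occupied with probability at most $C/\Lambda_i$. Otherwise $y=n\Lambda_i^4/n_i\ge\Lambda_i^2$, and some leaf of that generation contains exactly one curve with probability at most $n_iye^{-y/2}\le C/\Lambda_i$. For fixed $i$, the bound $n_iye^{-y/2}$ tends to zero as $n\to\infty$. Since $\sum_i1/\Lambda_i<\infty$, dominated convergence shows that, with probability tending to one, no star is bad.

With probability tending to one, no generation with $n_i>n^{2/b}$ is occupied either. Only $O(\log^2n)$ stars then contain curves.

On these events, count the curves that have a given curve as their nearest neighbour.

- At most two lie in its own leaf, hub or block.
- A curve from another piece of the same star must be alone in its piece. At most one comes from the hub. If one comes from a leaf, the hub is empty and the choice is made by the first coordinate, so there are at most two.
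- A curve from another star, or from the block, must be alone there.

So the column sums of $W$ are $O(\log^2n)$, and $\|A\|_F\le C\sqrt n\log n$. Lemmas 2(b) and 3, with Theorem 2(i), give $b_{\rm nn}=\min\{\theta,1/2\}$.

*Step 3: the kernel slope.* Let $n=n_i$, $\Lambda=\Lambda_i$ and $\nu=\nu_n(\varrho)$. We claim that $EN\le C\Lambda\nu$ for every $h$. This is trivial for $h>1$, so let $h\le1$.

The block and the earlier generations contribute at most $C_i\nu$, where $C_i$ depends only on $n_1,\dots,n_{i-1}$. We choose the sequence so that $\Lambda_i\ge C_i$.

A star of generation $i$ with $r\le h$ contributes at most its expected sample size, which is $O(\Lambda^4n^{-b}\nu)$. If $r>h$, a ball stays within its own piece, and the contribution is at most

$$C\Lambda^8n^{-b}\nu_n(r^{2\alpha})(\varrho/r^{2\alpha})^{1/\theta}\le C\Lambda^8n^{-b}\nu.$$

Summing over the $O(\Lambda)$ stars gives $o(\nu)$.

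The later generations need not be counted. We choose the sequence so that they are unoccupied with probability tending to one, and the claim is understood for the rows outside them. Hence $N\le\Lambda^2\nu$ with probability tending to one, uniformly in $h$.

Let $r_{\min}$ and $r_{\max}$ be the extreme radii of generation $i$. In each of the following cases, Lemma 2 gives the stated bound with probability at least $c$ in some model.

- If $h>1.4r_{\max}$, then $\varrho\ge cn^{-b}$. Lemma 6(b) gives $|\Delta|\ge cn^{-b}\Lambda^{-2}$.
- If $h<1.1r_{\min}$, then $\nu\le Cn^{2b}$. Since $\|A\|_F\ge c\sqrt N$, we get $|\Delta|\ge cn^{-b}\Lambda^{-1}$.
- Otherwise $h\in[1.1r,1.4r]$ for some star of generation $i$. A ball centred in a leaf then contains exactly that leaf and the hub. With probability tending to $1/e$, the hub contains a single curve $\boldsymbol\zeta_j$ and every leaf contains between $1$ and $2\Lambda^4$ curves. In that case $\|A\|_F\ge A_{jj}=\sum_lL_{lj}^2\ge cn^{-b}\nu\Lambda^{-8}$, so $|\Delta|\ge cn^{-b}\Lambda^{-10}$.

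Thus $b_{\rm ker}\le b=\theta/2$, and Theorem 2(i) gives equality. □

*Proof of (ii)* Fix $h\le1$. The stars with $3r\le h$ contribute at most $2v$ to $F(h,v)$ in total. On a star of generation $i$ with $3r>h$,

$$\varphi_x(h)\ge c2^{-i}n_i^{-3}(\varrho/r^{2\alpha})^{1/\theta}.$$

Its contribution to $\varrho F(h,v)$ is therefore at most $Ce^{-2\alpha n_i}(2^in_i^3v)^\theta$. This is summable over $i$, so the index is $\theta$.

Let $n=n_i$. If $k\ge n^{\theta/(1+\theta)}$, apply Lemmas 6(a) and 2(c) to the system (6.3) with $u\asymp k/n$. With probability at least $c$,

$$|\Delta|\ge c(k/n)^\theta\ge cn^{-\theta/(1+\theta)}.$$

Suppose instead that $k<n^{\theta/(1+\theta)}$. With probability tending to one, star $i$ contains $M\ge2^{-i-2}n\ge2k$ curves, all in different leaves. Let $\mathcal J$ index the $k-1$ of them with the smallest leaf numbers.

The squared heights of the leaves differ by at least $2r^2/n^3$, whereas $d_0^2\le r^2/n^4$ within the star. So every other curve of the star has exactly $\mathcal J$ as its set of neighbours. Hence

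$$\|A\|_F\ge\frac{\|L\mathbf 1_{\mathcal J}\|^2}{k-1}\ge\frac{cM}k .$$

Lemma 2(c) gives $|\Delta|\ge c2^{-i}/k\ge cn^{-\theta/(1+\theta)}/\log n$ with probability at least $c$. Thus $b_{\rm nn}\le\theta/(1+\theta)$, and Theorem 2(i) gives equality. □

## References

Aneiros-Pérez G, Vieu P (2006) Semi-functional partial linear regression. Stat Probab Lett 76:1102–1110

Awerbuch B (1985) Complexity of network synchronization. J ACM 32:804–823

Biau G, Cérou F, Guyader A (2010) Rates of convergence of the functional k-nearest neighbor estimate. IEEE Trans Inf Theory 56:2034–2040

Burba F, Ferraty F, Vieu P (2009) k-Nearest Neighbour method in functional nonparametric regression. J Nonparametr Stat 21:453–469

Gadat S, Klein T, Marteau C (2016) Classification in general finite dimensional spaces with the k-nearest neighbor rule. Ann Stat 44:982–1009

Györfi L, Kohler M, Krzyżak A, Walk H (2002) A distribution-free theory of nonparametric regression. Springer, New York

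Györfi L, Pestov VG, Walk H, Weiss R (2026) On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896

Jennen-Steinmetz C, Gasser T (1988) A unifying approach to nonparametric regression estimation. J Am Stat Assoc 83:1084–1089

Kohler M, Krzyżak A, Walk H (2006) Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. J Multivar Anal 97:311–323

Kpotufe S (2011) k-NN regression adapts to local intrinsic dimension. Adv Neural Inf Process Syst 24

Kulkarni SR, Posner SE (1995) Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Trans Inf Theory 41:1028–1039

Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J ACM 46:787–832

Ling N, Aneiros G, Vieu P (2020) kNN estimation in functional partial linear modeling. Stat Pap 61:423–444

Liu Y (2026) Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555

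Mack YP (1981) Local properties of k-NN regression estimates. SIAM J Algebr Discrete Methods 2:311–323

O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press, Cambridge

Radovanović M, Nanopoulos A, Ivanović M (2010) Hubs in space: popular nearest neighbors in high-dimensional data. J Mach Learn Res 11:2487–2531

Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collect 2:335–421

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Yatchew A (1997) An elementary estimator of the partial linear model. Econ Lett 57:135–143

Zhao P, Lai L (2021) Minimax rate optimal adaptive nearest neighbor classification and regression. IEEE Trans Inf Theory 67:3155–3182
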